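# The Limit of Efficient Global Training of Left-to-Right Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to a constant factor, the likelihood that efficient training of a left-to-right hidden Markov model (HMM) can guarantee on worst-case binary data. Suppose that sequences of length $K$ are fitted by a whole-word HMM without skips at a cost (negative log-likelihood) of $h$ bits per frame, where $h\in(0,1)$ is fixed. Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial method can guarantee any fixed cost below $H(h/2)$, where $H$ is the binary entropy. This holds even if the returned left-to-right model may use arbitrary skips and any constant multiple of $K$ states. Conversely, for $1/K\le h\le1/2$, cost $O(h\log(1/h))$ is attainable in polynomial time with $3K$ states. Under the same assumption, the cost has no constant-factor approximation. A worst-case loss of 0.3 bit per frame is also unavoidable, both for binary HMMs and for Gaussian-mixture HMMs with a small variance floor. The hard instances have nearly as many states as frames.**

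***Index Terms*—Global optimization, hardness of approximation, hidden Markov model (HMM), hybrid simulated annealing (HSA), maximum likelihood.**

## I. INTRODUCTION

A whole-word recognizer represents each word by an HMM whose states are traversed from left to right [2]. The expectation–maximization (EM) algorithm improves such a model only locally. Lee and Park [1] therefore combined it with simulated annealing and proved that the resulting method, hybrid simulated annealing (HSA), converges in probability to the global optimum. They left its finite-time behavior open. The guarantees for related annealing schemes in [3] are also asymptotic, and those for EM in [4] require a suitable starting point. The underlying question is how close to the global optimum any feasible training method can be guaranteed to come.

Several negative results bear on this question. Abe and Warmuth [5] proved that the likelihood of two-state probabilistic automata is hard to approximate when the alphabet grows. General HMMs can encode noisy parities [6], [7]. Sharan *et al.* [8] obtained lower bounds on average prediction error from a conjecture about random constraint satisfaction. Related alignment problems are NP-hard to solve exactly [9], [10], and some are hard to approximate [11], [12].

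These results leave the whole-word problem open in three respects. First, the HMM lower bounds use topologies richer than a chain. Second, their superpolynomial bounds require a growing alphabet or an accuracy per frame that tends to zero. Third, hardness of alignment need not survive when the model receives spare states. For metric consensus problems, one of the inputs is in fact always within a factor of two of the optimum [13].

In this paper, we show that likelihood behaves differently. A chain of cost $h$ may exist although no efficient method can improve on $H(h/2)\approx\frac h2\log\frac1h$, even with a constant factor more states. The reason is as follows. In our instances, a fraction $h$ of the frames are coin flips, and the optimal chain knows which ones. Locating those frames requires solving a satisfiability problem. A model that cannot locate them must pay for errors of rate $h/2$ at unknown places. We also give an algorithm that matches this bound up to a constant factor.

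The proof uses the PCP theorem [14] and adapts several known ideas. Our game builds on multilinear proof checking [15], the decomposition of a polynomial used in [16], and list-based analysis of low-degree tests [17]. Interactive proofs were encoded in string similarity problems in [18], and shifts at many scales were used for lower bounds in [19]. Decoding from low-rank moment matrices follows the approach of [20], [21].

Section II states the results, and Section III constructs the hard data. Section IV draws the consequences for continuous HMMs and HSA, and Section V concludes. The main proofs are in the appendices.

## II. THE TRAINING PROBLEM

### A. Models and Objective

A binary HMM $\lambda$ has states $1,\dots,N$, an initial distribution, transition probabilities $a_{ii'}$, and an emission distribution on $\{0,1\}$ for each state. It is *left-to-right* if $a_{ii'}=0$ whenever $i'<i$. The likelihood $P(O|\lambda)$ is the sum over all state paths.

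A *chain* is a left-to-right HMM that starts in state 1 and moves from $i$ only to $i$ or $i+1$. For a chain, we count only the paths that end in state $N$. Counting all paths can only increase its likelihood, so Theorem 1 holds under either convention.

For sequences $O_1,\dots,O_m$ of common length $K$, the cost per frame is
$$C(\lambda)=-\frac1{mK}\sum_{j=1}^m\log P(O_j|\lambda).\tag{1}$$
Logarithms are to base two, and $H(x)=-x\log x-(1-x)\log(1-x)$. Quasi-polynomial time means time $2^{(\log\nu)^{O(1)}}$ on inputs of size $\nu$. The corresponding bounded-error randomized class is denoted BPQP.

### B. Lower and Upper Bounds

**Theorem 1:** Fix $h\in(0,1)$, $\epsilon>0$, and an integer $\Gamma\ge1$. A randomized quasi-polynomial algorithm maps a Boolean formula to binary sequences of a common length $K$ and an integer $N\le K$ such that the following hold with probability $1-o(1)$.

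(a) If the formula is satisfiable, some $N$-state chain has $C(\lambda)\le h$.

(b) Otherwise, every left-to-right HMM with at most $\Gamma K$ states has $C(\lambda)>H(h/2)-\epsilon$.

*Proof:* See Section III and Appendices I–III. ∎

**Theorem 2:** A deterministic polynomial-time algorithm takes binary sequences of common length $K$ and a rational $h\in[1/K,1/2]$, and returns a left-to-right HMM with $3K$ states. If some chain has cost at most $h$, the returned model has cost $O(h\log(1/h))$, with an absolute implied constant.

*Proof:* See Appendix IV. ∎

## III. CONSTRUCTION OF THE TRAINING DATA

We pass from a formula to a game, from the game to lists, and from the lists to binary sequences. The formula size $\nu$ is assumed large, and "polylogarithmic" refers to $\nu$.

### A. A Game for Satisfiability

The PCP theorem [14], with tuples of clauses taken as constraints, gives the following. For each fixed $\eta\in(0,1)$, a formula can be converted in polynomial time into a list of constraints, each a conjunction of a constant number of 3-clauses. If the formula is satisfiable, one assignment satisfies all constraints. Otherwise, no assignment satisfies more than a fraction $\eta$ of them.

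Index the variables by $\{0,1\}^d$, where $d=\Theta(\log\nu)$, and let $\mathbb F$ be a finite field of characteristic two. A *key* $j$ consists of a constraint, its number in the list, and a direction $\xi\in\mathbb F^d$. Let $m$ be the number of keys.

The *query points* of $j$ are the points $w+\alpha\xi$. Here $w$ runs over the variables of the constraint, and $\alpha$ runs over $d+1$ fixed nonzero field elements. For a uniform key, each query point is uniform on $\mathbb F^d$. Let $u=O(d)$ bound the number of query points. Put $\theta=\eta/(2ud)$, and take the smallest $\mathbb F$ with
$$|\mathbb F|\ge16d/\theta^6.\tag{2}$$

A player who knows $j$ begins round 1 by claiming a value $c\in\mathbb F$ for each query point $x$. In each round $i=1,\dots,d$, the player announces a slope $t_i\in\mathbb F$ for each query point and then sees a uniform challenge $r_i\in\mathbb F$. The *final value* of $x$ is
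$$c+\sum_{i=1}^d t_i(r_i-x_i).\tag{3}$$
The play is *valid* if two conditions hold:

- Interpolating the claims on each line to $\alpha=0$ gives Boolean values that satisfy the constraint.
- All final values are equal.

Their common value is the *output*. An invalid play has output 0.

**Lemma 1:** If the formula is satisfiable, there are a function $f$ and strategies such that every play is valid with output $f(r)$. Otherwise, for all strategies and all $s:\mathbb F^d\to\mathbb F$,
$$\Pr_{j,r}[\text{the play is valid with output }s(r)]\le3\eta.$$

*Proof:* See Appendix I. ∎

### B. From the Game to Lists

Fix $\delta\in(0,1)$, an integer $M\ge1$, and $p\le1/2$ with $1/p$ an integer. Choose, in this order, an integer $R\ge2$, then a power of two $B$ and $\eta>0$, and then an even integer $k$, so that
$$(1-p)^R\le\frac\delta5,\qquad MR\Big(\frac1B+3\eta\Big)\le\Big(\frac\delta5\Big)^2,\qquad 2^{R+2-k/2}+B2^{-k}\le\frac\delta5.\tag{4}$$
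A *table* is a binary array $v=(v_{b,y})$ with rows $b\in\mathbb F_2^{\log B}$ and columns $y\in\mathbb F_2^k$. Each key receives a list of pairs, each consisting of an address and a table.

*Step 1: Records.* Let $\chi:\mathbb F\to\mathbb F_2^{\log B}$ be an $\mathbb F_2$-linear map. Take a polylogarithmic-size Boolean circuit that reads a key, the player's messages, $r$, and $\chi$. It checks validity and computes bits $e_b$, where $e_b=1$ exactly when $\chi(\text{output})=b$.

A *record* $z$ is a bit vector holding a key, the messages, and all gate values. For given $(r,\chi)$, the records of accepting computations are the solutions of polylogarithmically many equations $E(z)=0$ of degree at most two over $\mathbb F_2$. Let $z^{(i)}$ consist of the key and the messages of rounds $1,\dots,i$. Thus $z^{(0)}$ is the key.

Polynomials in $z$ are regarded as functions on the Boolean cube. Put $D=4R+2$, and let $\phi(z)$ be the vector of all monomials of degree at most $2R+1$.

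*Step 2: Positions.* A position is a string of digits divided into $d+2$ rounds. Each round has some *message digits*, then one *spacer*, and then one *coin*.

| Round | One message digit for each | Coin |
|---|---|---|
| $i\le d$ | monomial of degree $\le D$ in $z^{(i)}$ that is not a monomial in $z^{(i-1)}$ | $r_i$, together with $\chi$ if $i=d$ |
| $d+1$ | remaining monomial of degree $\le D$ in $z$, excluding monomials in the key alone | a binary $k\times\dim\phi$ matrix $\rho$ |
| $d+2$ | table entry | a map from table entries to $\{1,\dots,1/p\}$ |

Let $J$ be the set of entries that the last coin maps to 1. Message digits and spacers range over $\{0,\dots,Q-1\}$. Here $Q$ is polylogarithmic, at least $5(d+2)/\delta$, and at least $1/p$ times the number of message digits. The $n$ positions are ordered lexicographically.

*Step 3: Pairs.* A key $j$ and a position determine a linear functional $Z$ on the polynomials of degree at most $D$. On a monomial $g$ in the key alone, including $g=1$, put $Z(g)=g(j)$. On any other monomial, $Z$ is the parity of the corresponding digit. The parities of the message digits of the last round form the table $v$.

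The *address* $A$ consists of all the coins and the following data:
$$Z(gE)\quad\text{for each equation }E\text{ and each monomial }g\text{ of degree}\le D-2,\tag{5}$$
$$\rho Z(\phi\phi^T)\rho^T+\sum_{b,y}v_{b,y}\,yy^T,\tag{6}$$
$$\rho Z(e_b\phi)+\sum_yv_{b,y}\,y\quad\text{for each }b,\tag{7}$$
$$v\text{ with its entries outside }J\text{ set to zero}.\tag{8}$$
For fixed coins, these data are linear in $(Z,v)$. List $j$ contains the pair $(A,v)$ at this position. Addresses have a common polylogarithmic length, and all lists can be written in quasi-polynomial time.

**Lemma 2:** There is an integer $n'\in[(1-p)n,n]$, computable from the digit ranges, with the following properties.

(a) If the formula is satisfiable, there are triples $(A_c,v_c,b_c)$, $1\le c\le n'$, such that every list has a subsequence of length $n'$ with the following property. For all but $pn$ indices $c$, its $c$th term has address $A_c$ and a table that differs from $v_c$ only in row $b_c$.

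(b) Suppose the formula is unsatisfiable. Fix a key $*$ and, for each position $\pi$, a set $G_\pi$ of at most $MR$ rows. For each key $j$, fix a nondecreasing partial map $\psi_j$ on positions. Call $(j,\pi)$ a *hit* if term $\pi$ of list $*$ and term $\psi_j(\pi)$ of list $j$ have the same address, and their tables differ either in more than $R$ entries or only in rows of $G_\pi$. Then at most $\delta mn$ pairs are hits.

*Proof:* See Appendix II. ∎

### C. From Lists to Binary Sequences

Let $U$ be the number of possible pairs $(A,v)$, and put $\ell=\lceil\log^2(nU)\rceil$. For each address $A$, independently draw:

- a uniform vector $\kappa\in\mathbb F_2^\ell$;
- bits $\alpha_{t,b}$ equal to 1 with probability $h$, for each $t\le\ell$ and each row $b$;
- uniform vectors $\gamma_{t,b}\in\mathbb F_2^{2^k}$, for each $t$ and $b$.

Define the word $W(A,v)\in\mathbb F_2^\ell$ by
$$W(A,v)_t=\kappa_t+\sum_b\alpha_{t,b}\langle\gamma_{t,b},v_{b,\cdot}\rangle.\tag{9}$$
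The sequence $O_j$ is the concatenation of the words of list $j$, so $K=n\ell$.

A change in row $b$ affects only the frames with $\alpha_{t,b}=1$. To a model that does not know these frames, it looks like independent noise of rate $h/2$. The next lemma shows that a model of linear size can know them for only boundedly many rows.

Put $H_0=H(h/2)$ and fix $\tau>0$. A word is *cheap* for an interval $I$ of states of an HMM if, started from some state of $I$, the HMM emits that word while remaining in $I$ with probability at least $2^{-(H_0-2\tau)\ell}$.

**Lemma 3:** For each integer $\Gamma_1\ge1$, there is an $M$ depending only on $h,\tau,\Gamma_1$ such that the following hold with probability $1-o(1)$. For every $A$ and $b$, at most $(h+p)\ell$ frames have $\alpha_{t,b}=1$. Moreover, for every left-to-right HMM and every interval $I$ of at most $\Gamma_1\ell$ states:

(a) If $|I|\le\ell/M$, no word $W(A,v)$ is cheap.

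(b) Fewer than $M$ addresses have a cheap word.

(c) For each $(A,v_0)$, consider all tables $v$ within Hamming distance $R$ of $v_0$ for which $W(A,v)$ is cheap. Together, they differ from $v_0$ in at most $MR$ rows.

*Proof:* See Appendix III. ∎

## IV. CONSEQUENCES FOR TRAINING

Table I shows the gap in Theorem 1. The difference $H(h/2)-h$ is largest at $h=2/5$, where it equals $\log(5/4)>0.3219$. The ratio tends to infinity as $h\to0$.

**TABLE I. Costs in bits per frame**

| $h$ | 0.4 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| $H(h/2)$ | 0.722 | 0.286 | 0.0454 | 0.0062 |
| Ratio | 1.8 | 2.9 | 4.5 | 6.2 |

For continuous HMMs, we use scalar observations and Gaussian mixtures with a fixed number of components, at least two. Standard deviations have a fixed floor $\sigma_0\in(0,0.01]$, since without a floor the likelihood is unbounded. The cost is (1) with densities in place of probabilities.

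**Corollary 1:** Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$ and fix $\Gamma$. Consider randomized quasi-polynomial algorithms that receive data and $N$, and return a left-to-right HMM with at most $\Gamma N$ states. Let $C^*$ be the optimal cost of an $N$-state chain. None of the following can be guaranteed on all inputs with probability $2/3$:

1. cost at most a constant times $C^*$, for binary HMMs;
2. cost at most $C^*+c$ with a fixed $c<\log(5/4)$, for binary HMMs;
3. cost at most $C^*+0.3$, for continuous HMMs.

*Proof:* The forward algorithm evaluates the returned model. An algorithm as in 1 or 2 would therefore distinguish the cases of Theorem 1, with $h$ small or $h=2/5$, respectively.

For 3, regard the symbols as the real numbers 0 and 1, and put $\zeta=\sigma_0\sqrt{2\pi}$. Placing Gaussians of standard deviation $\sigma_0$ at 0 and 1 turns a binary chain of cost at most $h$ into a continuous chain of cost at most $h+\log\zeta$.

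Conversely, every Gaussian density is below $1/2$ at distance at least $1/2$ from its mean. Every admissible mixture density $g$ thus satisfies
$$\zeta\,(g(0)+g(1))\le1+\zeta/2\le2^{2\sigma_0}.$$
On $\{0,1\}$, the function $\zeta g$ is therefore at most $2^{2\sigma_0}$ times a probability distribution. In case (b) of Theorem 1, the continuous cost exceeds $H(h/2)-\epsilon-2\sigma_0+\log\zeta$. For $h=2/5$ and small $\epsilon$, the gap exceeds 0.3. ∎

The corollary covers HSA with any cooling schedule, generating function, and local optimizer, including parallel variants, whenever the total work is quasi-polynomial. It is consistent with the convergence theorems of [1], which place no bound on time.

## V. CONCLUSION

Suppose that binary data admit a chain of fixed small cost $h$, and that the trained left-to-right model may have $\Gamma K$ states for a constant $\Gamma\ge3$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, the best cost that efficient training can guarantee is $\Theta(h\log(1/h))$.

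The result concerns worst-case data with $N$ close to $K$. It does not predict performance on the small models tested in [1]. We have not determined whether $H(h/2)$ is the exact threshold, or whether $\mathrm P\ne\mathrm{NP}$ suffices for the lower bound.

## APPENDIX I: PROOF OF LEMMA 1

Let $f$ be the multilinear extension of a satisfying assignment. For a query point $x$, the player claims $f(x)$ and announces
$$t_i=f(r_{<i},1,x_{>i})-f(r_{<i},0,x_{>i}).$$
Then (3) telescopes to $f(r)$. Since $f$ has degree at most $d$ on each line, the play is valid.

For the second statement, let $e\le d$ and $s:\mathbb F^e\to\mathbb F$. Let $L(s)$ be the set of multilinear polynomials that agree with $s$ on at least a fraction $\theta$ of the points. Distinct multilinear polynomials agree on at most a fraction $d/|\mathbb F|$. If $L(s)$ had $l=\lceil2/\theta\rceil$ distinct members, inclusion–exclusion and (2) would give
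$$1\ge l\theta-l^2d/(2|\mathbb F|)>1.$$
Hence $|L(s)|\le2/\theta$.

Consider the $e$-round game for one query point $x$. The player has private information $\omega$, independent of $r$, which determines $x$, and $x$ is uniform. Call a play *unexplained* if its final value is $s(r)$ but no $f\in L(s)$ satisfies both $f(x)=c$ and $f(r)=s(r)$. We prove by induction that
$$\Pr[\text{unexplained}]\le2e\theta.\tag{10}$$

For $e=0$, we have $L(s)=\{s\}$, and (10) holds. For $e\ge1$, write $r=(a,r')$ and $x=(x_1,x')$. Put $s_a=s(a,\cdot)$ and $g(a)=c+t_1(a-x_1)$. Define
$$V=\{(a,f):f\in L(s_a)\},\qquad V_\omega=\{(a,f)\in V:f(x')=g(a)\}.$$
Apply the induction hypothesis for each $a$, with claim $g(a)$. Outside an event of probability $2(e-1)\theta$, a final value of $s(r)$ implies
$$f(r')=s(r)\quad\text{for some }f\text{ with }(a,f)\in V_\omega.\tag{11}$$

Two members $(a_1,f_1),(a_2,f_2)$ of $V$ with $a_1\ne a_2$ determine a unique multilinear $\tilde f$ with $\tilde f(a_i,\cdot)=f_i$. A third member $(a_3,f_3)$ forms a *coincidence* with them if $\tilde f(a_3,\cdot)\ne f_3$ but $\tilde f(a_3,x')=f_3(x')$. Since $x'$ is uniform, the number $X$ of such ordered triples satisfies
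$$\mathbb EX\le|V|^3d/|\mathbb F|\le8d|\mathbb F|^2/\theta^3.$$

Fix $\omega$. If fewer than $\theta|\mathbb F|$ values of $a$ occur in $V_\omega$, then (11) has probability at most $\theta$.

Otherwise, $V_\omega$ contains at least $\theta^2|\mathbb F|^2/2$ ordered pairs with $a_1\ne a_2$. Choose one that begins at most $2X/(\theta^2|\mathbb F|^2)$ coincidences, and let $\tilde f$ be its polynomial. The affine functions $\tilde f(\cdot,x')$ and $g$ agree at two points, so they are equal. In particular, $\tilde f(x)=g(x_1)=c$.

Except with probability $2X/(\theta^2|\mathbb F|^3)$ over $a$, the polynomial $f$ in (11) must equal $\tilde f(a,\cdot)$, so that $\tilde f(r)=s(r)$. If $\tilde f\in L(s)$, the play is explained. If not, the event $\tilde f(r)=s(r)$ has probability below $\theta$. Averaging over $\omega$, the induction step adds at most
$$\theta+16d/(\theta^5|\mathbb F|)\le2\theta.$$
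This proves (10).

In the full game, some query is unexplained with probability at most $2ud\theta=\eta$. Two distinct members of $L(s)$ agree at $r$ with probability at most $4d/(\theta^2|\mathbb F|)\le\eta$.

Outside these events, all claims of a valid play with output $s(r)$ are values of one polynomial $f_r$, the unique member of $L(s)$ that agrees with $s$ at $r$. Its values on $\{0,1\}^d$, with non-Boolean values replaced by 0, then satisfy the constraint of $j$. This assignment depends only on $r$, so the probability that it satisfies that constraint is at most $\eta$. The total is at most $3\eta$. ∎

## APPENDIX II: PROOF OF LEMMA 2

### A. Two Algebraic Facts

*Fact 1:* Given at most $l$ points of a Boolean cube, any one of them can be isolated by a polynomial of degree at most $l-1$. That is, the polynomial equals 1 there and 0 at the others.

To see this, multiply one separating literal for each other point.

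*Fact 2:* Let $Z$ be a functional on polynomials of degree at most $2e$. Suppose that the form $(f,g)\mapsto Z(fg)$ on polynomials of degree at most $e$ has rank $l\le e$. Then, on polynomials of degree at most $2(e-l)$, $Z$ is a sum of evaluations at no more than $l$ distinct points.

We use induction on $l$. If $l=0$, then $Z=0$. Otherwise, suppose that for some variable $w$, both $Z(w\,\cdot)$ and $Z((1+w)\,\cdot)$ are nonzero on polynomials of degree at most $2e-2$. Let $l_1,l_2\ge1$ be the ranks of their forms on polynomials of degree at most $e-1$.

Since $w^2=w$ and $w(1+w)=0$, the form of $Z$ is block diagonal on the polynomials $wf$ and $(1+w)f$ with $\deg f\le e-1$, and its blocks are these two forms. Hence $l_1+l_2\le l$. Induction represents the two functionals up to degree $2(e-1-l_i)\ge2(e-l)$. Add the representations and cancel repeated points.

If there is no such variable, each variable $w$ has a value $z_w$ with $Z(wf)=z_wZ(f)$ whenever $\deg f\le2e-2$. Then $Z(f)=Z(1)f(z)$ whenever $\deg f\le2e-1$. This proves Fact 2.

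### B. Proof of (a)

Call a position a *template position* if no message digit equals $Q-1$. Their number $n'$ is at least $(1-p)n$. At the $c$th template position, define $Z_c$, $v_c$, and $A_c$ as in Step 3, but let $Z_c$ vanish on the monomials in the key alone. Put $b_c=\chi(f(r))$, with $f$ from Lemma 1.

Fix $j$, and let $z$ be the accepting record of its play under the coins of this position. Add $g(z)\in\{0,1\}$ to the digit of each monomial $g$. Add 1 to the digit of the table entry $(b_c,\rho\phi(z))$. Each increment depends only on $j$ and earlier coins, so this map on positions is strictly increasing.

At the image position, list $j$ has functional $Z_c$ plus evaluation at $z$. Its table is $v_c$ with the entry $(b_c,\rho\phi(z))$ flipped. The data (5) are unchanged because $z$ is accepting. The two changes in (6) cancel, as do those in (7). The data (8) change only if the flipped entry lies in $J$, which happens at a fraction $p$ of the template positions. This proves (a).

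### C. Proof of (b)

Draw $j$ and $\pi$ independently and uniformly. The digits of $\pi$ are then independent.

*The alignment fixes each message before the next coin.* An *$i$-segment* is an interval of positions obtained by fixing all digits before spacer $i$. Fixing that spacer as well divides it into $Q$ *$i$-sweeps*. A sweep is *torn* if its image under $\psi_j$ meets two $i$-segments.

By monotonicity, the images of different torn $i$-sweeps straddle different boundaries between segments. At most a fraction $1/Q$ of the $i$-sweeps are therefore torn. Thus $\pi$ lies in some torn sweep with probability at most $(d+2)/Q\le\delta/5$. Also, $\Pr[j=*]=1/m\le\delta/5$.

If the $i$-sweep of $\pi$ has a nonempty image and is not torn, define the *$i$th difference* as the difference modulo two between the round-$i$ message digits of that image and those of $\pi$. Otherwise, define it as zero. It depends only on $j$ and on the digits of $\pi$ before coin $i$.

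Let $Z$ now denote the functional given by the first $d+1$ differences, with $Z(g)=g(j)+g(*)$ on monomials in the key. Let the table $\Delta$ be the last difference. Then $Z$ is independent of $\rho$, and $\Delta$ is independent of $J$.

At a hit outside the torn sweeps, $(Z,\Delta)$ is the actual difference between the two functionals and tables. The addresses agree, so (5)–(8) vanish at $(Z,\Delta)$.

*Unlucky coins.* We discard three events:

- $\Delta$ has more than $R$ nonzero entries but vanishes on $J$. This has probability at most $(1-p)^R$.
- For some $b$, $Z(e_b\phi)\ne0$ but $\rho Z(e_b\phi)=0$. This has probability at most $B2^{-k}$.
- $Z(\phi\phi^T)$ has rank greater than $R$, but $\rho Z(\phi\phi^T)\rho^T$ does not. This has probability at most $2^{R+2-k/2}$.

For the last bound, split $\rho$ into independent halves $\rho_1,\rho_2$, and consider the submatrix $\rho_1Z(\phi\phi^T)\rho_2^T$. Each half is injective on a given $(R+1)$-dimensional space except with probability $2^{R+1-k/2}$. By (4), all events discarded so far have total probability at most $4\delta/5$.

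*Decoding a remaining hit.* By (8), $\Delta$ has at most $R$ nonzero entries. By the definition of a hit, they lie in rows of $G_\pi$. By (6), $Z(\phi\phi^T)$ has rank at most $R$. Fact 2 gives a set $S$ of at most $R$ records with
$$Z(g)=\sum_{z\in S}g(z)\qquad(\deg g\le2R+2).\tag{12}$$
Taking isolating polynomials in (5) shows that every $z\in S$ is accepting.

By Fact 1, the vectors $\phi(z)$, $z\in S$, are linearly independent. Thus, if $e_b(z)=1$ for some $z\in S$, then $Z(e_b\phi)\ne0$. By (7), row $b$ of $\Delta$ is nonzero. Hence
$$\chi(\text{output of }z)\in G_\pi\quad\text{for all }z\in S.\tag{13}$$

*Extracting strategies.* For every $(j,\pi)$ and $0\le i\le d$, look for a set $S_i$ of at most $R$ values of $z^{(i)}$ whose evaluations sum to $Z$ on all polynomials in $z^{(i)}$ of degree at most $2R$. Such a set is unique by Fact 1. If none exists, put $S_i=\emptyset$.

The player starts with the prefix $j$. In round $i$, the player extends the current prefix to its first extension in $S_i$, or sends zeros if there is none. This choice uses only $j$ and digits before coin $i$. Let $o_j$ be the resulting output.

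At a remaining hit, $S_0=\{j,*\}$. By (12), $S_i$ consists of the prefixes that occur an odd number of times in $S$. Each member of $S_{i-1}$ therefore has an extension in $S_i$, and each member of $S_d$ has one in $S$. The play is thus valid, and $\chi(o_j)\in G_\pi$ by (13).

Let $P_0$ be the probability that the play is valid and $\chi(o_j)\in G_\pi$. Draw an independent key $j'$. Cauchy–Schwarz, over the rows of $G_\pi$ and then over $\pi$, gives
$$P_0^2\le MR\,\Pr[\text{the play of }j\text{ is valid and }\chi(o_j)=\chi(o_{j'})].$$
The outputs do not depend on $\chi$, so unequal outputs collide with probability $1/B$.

For equal outputs, fix $j'$ and all of $\pi$ except $r$. Then $o_{j'}$ is a function $s(r)$, and the extracted rules are legal strategies. Lemma 1 gives
$$P_0^2\le MR(1/B+3\eta)\le(\delta/5)^2.$$
The probability of a hit is therefore at most $\delta$. ∎

## APPENDIX III: PROOFS OF LEMMA 3 AND THEOREM 1

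### A. Proof of Lemma 3

The first assertion follows from Hoeffding's inequality and a union bound, since $\log U=o(\ell)$.

*A small family of sets covers all cheap words.* Consider an interval of $S\le\Gamma_1\ell$ states and an integer $g\ge2$. Delete the transitions that leave the interval. Round each emission probability, and the probability of each jump shorter than $g$, up to a multiple of $g^{-2}$. Give each jump of length $l\ge g$ the weight $1/(l(l+1))$. There are at most $2^{aS}$ resulting weighted models, where $a=(g+2)\log(g^2+1)$.

At each state, the emission weights sum to at most $1+2/g$, and so do the transition weights. The total weight of all starting states, paths, and words of length $\ell$ is thus at most $S(1+2/g)^{2\ell}$.

The jump lengths of a path sum to less than $S$, and $\log(l(l+1))/l$ decreases for $l\ge2$. The probability of any path and word is therefore at most $2^{S\log(g(g+1))/g}$ times its new weight. Choose $g$, depending only on $\tau$ and $\Gamma_1$, so that for large $\ell$,
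$$S(1+2/g)^{2\ell}\,2^{S\log(g(g+1))/g}\le2^{\tau\ell}.$$
All cheap words then lie in a set of at most $2^{(H_0-\tau)\ell}$ words that is determined by the weighted model. Call this set a *cover*.

*Noise rarely lands in a cover.* Let $Y$ have $\ell$ independent Bernoulli$(h/2)$ entries. By Hoeffding's inequality, the outcomes of probability greater than $2^{-(H_0-\tau/2)\ell}$ have total probability $2^{-\Omega(\ell)}$. The other outcomes in any translate of a cover have total probability at most $2^{-\tau\ell/2}$. Thus, for some $c_0=c_0(h,\tau)>0$, every cover $\mathcal L$ and word $w$ satisfy
$$\Pr[w+Y\in\mathcal L]\le2^{-c_0\ell}.\tag{14}$$
Averaging over $w$ gives the same bound for a uniform word.

Take an integer $M\ge2a\Gamma_1/c_0$. Each $W(A,v)$ is uniform, so (a) fails with probability at most $\ell\,2^{a\ell/M}U2^{-c_0\ell}=o(1)$.

Words with distinct addresses are independent. Hence $M$ given such words all lie in a given cover with probability at most $2^{-c_0M\ell}$.

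If (c) fails, we can successively choose tables $v_1,\dots,v_M$ with cheap words such that $v_i-v_0$ has a nonzero row $b_i$ on which all earlier differences vanish. Fix any such sequence of tables. Because $\kappa$ is uniform, $W(A,v_0)$ is independent of all the variables $\alpha$ and $\gamma$.

Condition on $W(A,v_0)$ and on the variables $\alpha_{t,b},\gamma_{t,b}$ with $b\ne b_i$. This fixes $W(A,v_1),\dots,W(A,v_{i-1})$. By (9), $W(A,v_i)$ is then a fixed word plus independent Bernoulli$(h/2)$ noise. Repeated use of (14) shows that all $M$ words lie in a given cover with probability at most $2^{-c_0M\ell}$.

Thus each of (b) and (c) fails with probability at most
$$\Gamma_1\ell\,2^{a\Gamma_1\ell}\,U^{M+1}\,2^{-c_0M\ell}=o(1).\qquad∎$$

### B. Proof of Theorem 1

By continuity of $H$, it suffices to treat dyadic $h$ and $\epsilon<H_0$, and to prove (a) with $h+\epsilon$ in place of $h$. Put $\tau=\epsilon/4$ and $\Gamma_1=\lceil2\Gamma/\tau\rceil+1$. Take $M$ from Lemma 3, and put $\delta=\tau^2/(17\Gamma M^4)$. Choose $p$ so small that
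$$p+3p\log\frac1p+2\log\frac1{1-p}\le\epsilon.\tag{15}$$
Run the construction, set $N=n'\ell$, and assume the conclusions of Lemma 3.

*Satisfiable case.* Build a chain with one state for each frame of each word $W(A_c,v_c)$ from Lemma 2(a). If $\alpha_{t,b_c}=1$ for address $A_c$, state $(c,t)$ emits a fair bit. Otherwise, it emits $W(A_c,v_c)_t$ with probability $1-p$. Each state except the absorbing last one has self-loop probability $p$.

For $O_j$, follow the subsequence from Lemma 2(a), absorbing the other words by self-loops. The transitions cost at most $pK\log\frac1p+K\log\frac1{1-p}$ bits. There are at most $2pn$ absorbed or exceptional words, whose emissions cost at most $2pK\log\frac1p$ bits.

Every other word agrees with its template wherever $\alpha_{t,b_c}=0$. These emissions cost at most $(h+p)K+K\log\frac1{1-p}$ bits. By (15), the cost per frame is at most $h+\epsilon$.

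*Unsatisfiable case.* Suppose a left-to-right model with at most $\Gamma K$ states has cost at most $H_0-4\tau$. Expand $P(O_j|\lambda)$ according to the states $q_1\le\dots\le q_n$ at the starts of the words, and the state $q_{n+1}$ after the last frame. Keep the largest term. This loses at most $(n+1)\log(\Gamma K)\le\tau K$ bits.

The *cost of word $c$* is minus the logarithm of the probability, starting from $q_c$, of emitting that word and then being in $q_{c+1}$. Its average over all $(j,c)$ is at most $(H_0-3\tau)\ell$. By Markov's inequality, at least a fraction $\tau$ of the words cost at most $(H_0-2\tau)\ell$. At most a fraction $\tau/2$ have $q_{c+1}-q_c>2\Gamma\ell/\tau$.

Call a word *good* if its cost is at most $(H_0-2\tau)\ell$ and $q_{c+1}-q_c\le2\Gamma\ell/\tau$. There are at least $\tau mn/2$ good words.

Divide the states into at most $\Gamma n$ consecutive blocks of length $\ell$, the last possibly shorter. Let $I_\beta$ consist of the first $\Gamma_1\ell$ states from the start of block $\beta$, or as many as exist. A good word that starts in $\beta$ is cheap for $I_\beta$.

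It is also cheap for $[q_c,q_{c+1}]$, so Lemma 3(a) gives $q_{c+1}-q_c\ge\ell/(2M)$. Each sequence therefore has at most $2M$ good words starting in any one block.

In each block, *select* the good words that start there and have the most frequent address among such words, counted over all sequences. By Lemma 3(b), at least $\tau mn/(2M)$ words are selected. Let $X_{j,\beta}$ indicate that sequence $j$ has a selected word in block $\beta$. Then $\sum_\beta\mathbb E_jX_{j,\beta}\ge\tau n/(4M^2)$. For independent uniform keys $j$ and $*$, Cauchy–Schwarz gives
$$\mathbb E_{j,*}\sum_\beta X_{j,\beta}X_{*,\beta}\ge\frac{\tau^2n}{16\Gamma M^4}>\delta n.\tag{16}$$

Fix $*$ attaining at least this average. Whenever $X_{j,\beta}X_{*,\beta}=1$, let $\psi_j$ send the position of the first selected word of $*$ in $\beta$ to that of the first selected word of $j$ in $\beta$. This map is increasing and preserves addresses.

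Suppose that the first selected word of $*$ in $\beta$ has position $\pi$ and pair $(A,v_0)$. Let $G_\pi$ be the set of rows in Lemma 3(c) for $I_\beta$ and $(A,v_0)$. For other positions, put $G_\pi=\emptyset$. These sets do not depend on $j$ and have at most $MR$ elements.

Every pair $(j,\pi)$ for which $\psi_j(\pi)$ is defined is now a hit. Thus (16) contradicts Lemma 2(b). ∎

## APPENDIX IV: PROOF OF THEOREM 2

*Algorithm.* For each training sequence $O_*$, build the following model, and return the one of least cost.

For each frame $t$, create the states $F_t^0,F_t^1,T_t$, in this order. The filler $F_t^a$ prefers the symbol $a$ and prefers itself as successor. The copy state $T_t$ prefers the $t$th symbol of $O_*$ and the successor $T_{t+1}$, or itself if $t=K$.

Each state emits its preferred symbol with probability $1-h$. It takes its preferred successor with probability $1-h$. Otherwise, it jumps forward by $g\ge0$ states with probability $1/((g+1)(g+2))$, stopping at the last state. The initial distribution is uniform.

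The jumps of a path have total length at most $3K$, and $\log(g+2)\le\log(1/h)+h(g+2)$. Since $1/K\le h\le1/2$, a path with $u$ nonpreferred symbols and transitions costs
$$O\big((u+hK)\log(1/h)\big)\text{ bits}.\tag{17}$$
It remains to find a reference $*$ and paths for which $u$ has average $O(hK)$.

*Paths in the promised chain.* Let $\lambda$ be that chain, and put $c_j=-\log P(O_j|\lambda)$. Let $P_q(w)$ be the probability that its output from state $q$ begins with $w$. Call $w$ *dominant at $q$* if $P_q(w)>1/2$.

Take disjoint windows $w_1,w_2,\dots$ of $O_j$, and let $q_1,q_2,\dots$ be the states at their first frames. The Markov property gives
$$\mathbb E\prod_i\frac{\mathbf 1[\text{the output in window }i\text{ is }w_i]}{P_{q_i}(w_i)}\le1,$$
where $0/0=0$. Condition on emitting $O_j$ and ending in the last state, an event of probability $2^{-c_j}$. Jensen's inequality then shows that the expected number of nondominant windows is at most $c_j$.

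A *run end* is a frame whose symbol differs from the next one. Consider all windows of length two. At each run end except the last, consider also the window $ab^la$, $a\ne b$, that begins there. These windows form five families of disjoint windows. Hence some path for $O_j$ from the first state to the last has at most $5c_j$ nondominant windows. Fix such a path for each $j$.

Call a frame *bad* if a nondominant window begins there, or if it is the last frame or the last run end. The number of bad frames satisfies $1\le b_j\le5c_j+2$. Choose $*$ to minimize $c_j$. Then $b_j+b_*$ has average $O(hK)$.

*Common pieces.* Call $q$ an *edge state* if some word $ab^la$ is dominant there. This word is unique, since no such word is a prefix of another. A run end that is not bad occurs in an edge state.

Conversely, suppose that a stay in an edge state contains no bad frame. Each of its frames begins the window $ab$, which two adjacent frames cannot both do. The stay is therefore a single frame, and the dominant word $ab^la$ begins there.

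Both $j$ and $*$ visit every state. Call an edge state an *anchor* if neither has a bad frame there. A run end of $O_j$ outside the anchors falls into one of three cases:

- It is bad.
- It is adjacent to a bad frame.
- It is the only frame of a stay in a state where $*$ has a bad frame.

There are at most $3b_j+b_*$ such run ends, and the symmetric bound holds for $O_*$.

Cut both sequences after each anchor frame. Suppose two corresponding pieces lie between anchors and have no interior run end. Then both equal the run $b^l$ prescribed by the preceding anchor. Hence all but $O(b_j+b_*)$ pairs of corresponding pieces are identical.

*A path in the new model.* Emit the identical pieces from the copy states. In the other pieces, consider a frame whose chain state is $q$. Let $a$ be the most likely symbol of $q$, with ties broken in a fixed way, and let $t$ be the first frame at which $*$ is in $q$. If the current state is a filler that prefers $a$, stay there. Otherwise, move to $F_t^a$. This path never moves backward.

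Nonpreferred symbols occur only at bad frames. Within a piece, a change of filler occurs only next to a bad frame or at an interior run end. Entering and leaving a nonidentical piece adds at most two jumps. Thus $u=O(b_j+b_*)$, and averaging (17) proves the theorem. ∎
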